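\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\dsl}{d_{\mathrm{slex}}}
\newcommand{\idx}{\mathrm{idx}}

\begin{document}
\title{Learning Shuffle Ideals with Contrastive Queries: A Short Proof via Odd Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Shuffle Ideals via Odd Intervals}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Mousawi, San Pietro, and Zilles: a shuffle ideal generated by a set $U$ of words of equal length can be learned in polynomial time from $O(|U|^2)$ contrastive queries under the shortlex distance.

The proof uses one observation. A lexicographic interval with an odd number of words is a ball around its middle word, so a single query finds a generator in it or shows that there is none. The resulting learner asks at most $4|U|+3$ queries and runs in linear time. The same argument covers generators whose lengths differ by at most a constant.

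\keywords{Shuffle ideals \and query learning \and contrastive queries.}
\end{abstract}

\section{Introduction}

Which regular languages can be learned efficiently depends on the questions a learner may ask~\cite{Angluin88}. Membership and equivalence queries together suffice for all of them~\cite{Angluin87}. Without equivalence queries, difficulties arise even for \emph{shuffle ideals}, the languages of all words that have a scattered subword in a given finite set $U$ of generators. Mousawi, San Pietro, and Zilles~\cite{MSZ} showed that three generators can already force exponentially many membership queries.

They therefore turned to the \emph{contrastive queries} of Mansouri et al.~\cite{Mansouri}, whose answers also include a closest word of the opposite label. Their main positive result~\cite[Theorem~8]{MSZ} permits any number of generators: if all generators have the same, unknown, length, then $O(|U|^2)$ contrastive queries under a shortlex distance and polynomial time suffice. Their learner finds that length by querying the empty word, and then queries the rounded midpoints of the lexicographic gaps between known generators. The analysis distinguishes three kinds of answer. The work lies in the third, where a known generator is returned. It is reflected in the query point, and further cases depend on its side of the gap and on the position of its mirror image. In one of them, an end of the gap needs an extra query.

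A related line of research concerns recovering a hidden point set from a nearest-neighbor oracle~\cite{HKMR,PW,Yan}. The closest result is due to Black and So~\cite[Theorem~1.2]{BS}, who recover $t$ points in a compact subset of a finite-dimensional normed space with $2t\kappa$ queries, where $\kappa$ is the kissing number of the norm. They trace a linear bound in fixed dimension to Har-Peled et al.~\cite{HKMR}. Black and So treat neither languages nor running time, but on a range of integers, where $\kappa=2$, their theorem already yields a linear query bound for the search problem considered here. Their learner maintains the Voronoi cells of the known points, and certifies a cell by covering it with open balls tangent to its site.

Our contribution is a simpler proof. We keep the initial query and the idea of querying midpoints from~\cite{MSZ}, but we make every interval \emph{odd} before searching it, by detaching one word if necessary. An odd interval is exactly a ball. It is folklore that a nearest-neighbor query at the center of a ball tells whether the ball contains a hidden point. So the learner only checks whether the answer lies in the interval. Known generators play no part in this test, and no rounding, reflection, Voronoi cells, or analysis of ties is needed. Queries are charged to discovered points, as in~\cite{BS}.

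Altogether, Lemma~\ref{lem:list} and the short deduction of Theorem~\ref{thm:main} form a complete proof of~\cite[Theorem~8]{MSZ}, with better bounds and without appeal to any earlier result. The extension to generators of nearly equal length~\cite[Theorem~9]{MSZ} follows from the same lemma.

\section{Preliminaries}

Let $\Sigma$ be a fixed, totally ordered alphabet of size $\sigma\ge2$, and let $\varepsilon$ denote the empty word. We order $\Sigma^n$ lexicographically and write $\idx(w)\in\{0,\ldots,\sigma^n-1\}$ for the position of $w\in\Sigma^n$. Equivalently, $\idx(w)$ is $w$ read as a numeral in base $\sigma$.

\subsection{Shuffle Ideals}

We write $u\sqsubseteq w$, and call $u$ a \emph{scattered subword} of $w$, if $u$ results from deleting zero or more letters of $w$. A non-empty finite set $U$ of non-empty words generates the \emph{shuffle ideal}
\[
SI(U)=\{w\in\Sigma^*\mid u\sqsubseteq w\text{ for some }u\in U\}\,.
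\]
As in~\cite{MSZ}, the generators are taken to be pairwise incomparable under $\sqsubseteq$, and efficiency refers to the size $\|U\|=\sum_{u\in U}|u|$.

\subsection{Query Learning}

We use the model and the distance of~\cite{MSZ}.

\begin{definition}
The shortlex distance of $x,y\in\Sigma^*$ is
\[
\dsl(x,y)=\begin{cases}
\bigl||x|-|y|\bigr| & \text{if }|x|\ne|y|\,,\\
|\idx(x)-\idx(y)|/\sigma^{|x|} & \text{if }|x|=|y|\,.
\end{cases}
\]
\end{definition}

A \emph{contrastive query} about a target language $L$ is a word $q$. The oracle reports the label of $q$, that is, whether $q\in L$. It also returns a \emph{contrastive example}: a word $w'$ that minimizes $\dsl(q,w')$ among all words of the opposite label, or $\bot$ if there is no such word. Ties are broken arbitrarily. A deterministic learner \emph{learns} a class if, for every target in the class and all valid answers, it halts with a description of the target.

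For $L\ne\emptyset$, define the \emph{witness} of a query $q$ to be $q$ itself if $q\in L$, and the contrastive example otherwise. Either way, the witness is a word of $L$ closest to $q$.

\section{Learning Shuffle Ideals by Searching Odd Intervals}

An \emph{interval} is a possibly empty set of consecutive words of $\Sigma^n$. It is \emph{odd} if it has an odd number of words, in which case it has a middle word. Every interval is a disjoint union of at most two odd intervals, its \emph{odd parts}: if its size is even and positive, detach its last word.

Algorithm~\ref{alg:list} uses odd intervals to list all words of length $n$ in the target. The target need not be a shuffle ideal.

\begin{algorithm}[ht]
\caption{Listing the words of length $n$ in $L$.}\label{alg:list}
\begin{algorithmic}[1]
\Procedure{List}{$n$}
  \State Put the odd parts of $\Sigma^n$ on a stack.
  \While{the stack is not empty}
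    \State Pop an interval $I$, query its middle word, and let $v$ be the witness.
    \If{$v\in I$}
      \State Output $v$.
      \State Push the odd parts of $\{w\in I\mid w<v\}$ and of $\{w\in I\mid w>v\}$.
    \EndIf
  \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Let $L$ be a non-empty language, $n\ge1$, and $t=|L\cap\Sigma^n|$. Then Algorithm~\ref{alg:list} outputs exactly $L\cap\Sigma^n$, using at most $4t+2$ contrastive queries and $O(n(t+1))$ time.
\end{lemma}

\begin{proof}
An interval $I\subseteq\Sigma^n$ with $2\rho+1$ words and middle word $q$ is the ball
\[
I=\{w\in\Sigma^*\mid \dsl(q,w)\le\rho/\sigma^n\}\,;
\]
words of other lengths are excluded because $\rho/\sigma^n<1$. The witness $v$ is a word of $L$ closest to $q$. Hence $v\notin I$ implies $I\cap L=\emptyset$.

Each round therefore preserves the following invariant: the intervals on the stack are disjoint, and the words of $L$ in them are exactly the words of $L\cap\Sigma^n$ not yet output. In particular, no word is output twice. At most two intervals are pushed initially, and at most four per output. So the stack is empty after at most $4t+2$ rounds of one query each, and by the invariant all of $L\cap\Sigma^n$ has then been output.

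Store each interval by the indices of its two ends. A round reads at most $n+1$ letters of $v$ and does a constant number of additions, subtractions, halvings, and comparisons on base-$\sigma$ numerals of at most $n+1$ digits. This takes $O(n)$ time. \qed
\end{proof}

We obtain~\cite[Theorem~8]{MSZ} in the following stronger form.

\begin{theorem}\label{thm:main}
The class $\mathcal{L}=\{SI(U)\mid \emptyset\ne U\subseteq\Sigma^n\text{ for some }n\ge1\}$ can be learned with at most $4|U|+3$ contrastive queries w.r.t.\ $\dsl$ in time $O(\|U\|)$. The learner is given neither $n$ nor $|U|$.
\end{theorem}

\begin{proof}
Query $\varepsilon$. Since $\dsl(\varepsilon,w)=|w|$, the witness is a shortest word of $SI(U)$, so its length is $n$. Now run \textsc{List}$(n)$. By Lemma~\ref{lem:list}, it outputs $SI(U)\cap\Sigma^n=U$ with at most $4|U|+2$ further queries, in time $O(n|U|)=O(\|U\|)$. \qed
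\end{proof}

\begin{example}
Let $\Sigma=\{a,b\}$ with $a<b$, and identify the words of $\Sigma^3$ with their indices.
\begin{enumerate}
\item Let $U=\{aab,bba\}=\{1,6\}$. The initial intervals are $[0,6]$ and $[7,7]$. The middle word $3$ of $[0,6]$ has witness $1$, which leaves $[0,0]$ and $[2,6]$. The middle word $4$ of $[2,6]$ has witness $6$, which leaves $[2,4]$ and $[5,5]$. Each of $[0,0]$, $[2,4]$, $[5,5]$, and $[7,7]$ is discarded after one query.
\item The test fails for even intervals. If $U=\{2,6\}$, then the rounded midpoint $4$ of $[2,5]$ may have witness $6$, although $[2,5]$ contains a generator. This is the tie that the case analysis in~\cite{MSZ} detects and repairs with an extra query. Detaching a word beforehand makes all ties harmless.
\end{enumerate}
\end{example}

As Lemma~\ref{lem:list} holds for every non-empty language, it applies unchanged when the generators have several lengths. This gives~\cite[Theorem~9]{MSZ}. We count words as is done there, but each length is searched independently, so the learner need not first compute the words implied by shorter generators.

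\begin{theorem}\label{thm:spread}
Fix $k\in\mathbb{N}$. The class of shuffle ideals $SI(U)$ in which the lengths of any two generators differ by at most $k$ can be learned in polynomial time with $O(|U|\,n^k)$ contrastive queries w.r.t.\ $\dsl$, where $n=\min_{u\in U}|u|$.
\end{theorem}

\begin{proof}
Query $\varepsilon$ to find $n$, run \textsc{List}$(m)$ for $m=n,\ldots,n+k$, and let $F$ be the set of all outputs. Then $U\subseteq F\subseteq SI(U)$. Thus $U$ is the set of $\sqsubseteq$-minimal words of $F$, which can be found by pairwise comparison.

Each word of $SI(U)\cap\Sigma^m$ arises from some $u\in U$ by $m-|u|\le k$ insertions of a letter, with at most $\sigma m$ choices for each insertion. Hence $|SI(U)\cap\Sigma^m|\le|U|(\sigma m)^k$, and Lemma~\ref{lem:list} gives the claimed bounds. \qed
\end{proof}

Lastly, the query bound in Theorem~\ref{thm:main} is optimal in the worst case, up to a factor depending only on the alphabet. This holds even for learners that query words of other lengths or use negative contrastive examples. The results above do not depend on this fact, and its proof is in the appendix.

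\begin{proposition}\label{prop:lower}
For every $n\ge2$ there is a set $U\subseteq\Sigma^n$ with $|U|\ge\sigma^{n-1}$ such that every learner for the class $\mathcal{L}$ of Theorem~\ref{thm:main} asks at least $|U|/(4\sigma^2)$ contrastive queries w.r.t.\ $\dsl$ on the target $SI(U)$.
\end{proposition}

\section{Conclusions}

Under the shortlex distance, every interval splits into at most two balls, and one contrastive query tests a ball. Consequently, the words of a given length in a language can be listed at a cost of four queries per word, plus two. Shuffle ideals enter Theorem~\ref{thm:main} only through the fact that generators of equal length are precisely the shortest words of the target.

The argument depends on contrastive examples. It does not settle the question, raised in~\cite{MSZ}, of whether polynomially many membership queries suffice for the same class.

\appendix

\section{Proof Deferred from Section 3}

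\setcounter{proposition}{0}
\begin{proposition}
For every $n\ge2$ there is a set $U\subseteq\Sigma^n$ with $|U|\ge\sigma^{n-1}$ such that every learner for the class $\mathcal{L}$ of Theorem~\ref{thm:main} asks at least $|U|/(4\sigma^2)$ contrastive queries w.r.t.\ $\dsl$ on the target $SI(U)$.
\end{proposition}

\begin{proof}
Fix $a\in\Sigma$. Let $U$ consist of $a^n$ and all words of length $n$ with an even number of $a$'s. Put $L=SI(U)$ and $V=\Sigma^n\setminus U$. For each $x\in\Sigma^{n-1}$, the block $x\Sigma$ consists of $\sigma$ consecutive words, among which the number of $a$'s takes both parities. So every block meets $U$, and
\[
|U|\ge\sigma^{n-1},\qquad |V|\ge\sigma^{n-1}-1\ge\sigma^{n-1}/2\,.
\]

Every word of length $n+1$ lies in $L$. Indeed, if it contains both $a$ and another letter, we can delete one letter so as to leave an even number of $a$'s; otherwise any deletion gives a word of $U$. Thus $L$ contains all words longer than $n$. It follows that $L\cup\{v\}=SI(U\cup\{v\})\in\mathcal{L}$ for every $v\in V$.

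Run a learner on $L$. For each $v\in V$, some answer must be invalid for $L\cup\{v\}$, or else the learner could also output $L$ on that target. Consider a query $q$ with contrastive example $w'$. If $q\in L$, the answer remains valid unless $v=w'$. If $q\notin L$, then $|q|\le n$, and the answer remains valid unless $\dsl(q,v)<\dsl(q,w')$, a condition that includes $v=q$. For $|q|<n$ this inequality is impossible, since both sides equal $n-|q|$. For $|q|=n$ it forces $|\idx(q)-\idx(v)|<\sigma$, since the block of $q$ meets $U$.

Each answer therefore excludes at most $2\sigma$ words $v\in V$. The number of queries is at least $|V|/(2\sigma)\ge\sigma^n/(4\sigma^2)\ge|U|/(4\sigma^2)$. \qed
\end{proof}

\end{document}
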